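\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\HP}{\textup{\textbf{HP2}}}
\newcommand{\OPM}{\textup{\textbf{OPM}}}
\newcommand{\SSHP}{\textup{\textbf{SSHP}}}
\newcommand{\SSt}{\textup{\textbf{SSHP2}}}

\begin{document}

\title{\bf Polynomial lower bounds for matrix inversion algorithms with Frobenius-optimal variable coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound from below the worst-case number of steps of the iteration
$$X_{k+1}=X_kP_k(AX_k),\qquad \deg P_k\le d-1,$$
in which $P_k$ minimizes the Frobenius norm of the next residual. For fixed $d\ge2$ and $\eps>0$, and for all sufficiently large $n$, we construct a matrix $A\in\R^{n\times n}$ with condition number less than $3$ on which the iteration, started at $X_0=A^T$, needs more than $n^{1/3-\eps}$ steps if $d=2$, and more than $n^{1/7-\eps}$ steps if $d\ge3$. From the same start, the classical Schulz method needs $O(\log\log n)$ steps. The bound for $d=2$ applies to the method \SSt, with any fixed tolerance up to $0.03$, and to its one-parameter predecessor \OPM. The bounds persist when the matrix, the initial approximation and every iterate are perturbed by arbitrary matrices of norm at most $n^{-C}$, where $C$ depends only on $d$.
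\end{abstract}

\section{Introduction and preliminaries}

An invertible matrix $A\in\R^{n\times n}$ can be inverted by matrix products alone. For approximations $X_k$ of $A^{-1}$ we write
$$Y_k=AX_k,\qquad F_k=I-Y_k,$$
and we denote the spectral and Frobenius norms by $\|\cdot\|_2$ and $\|\cdot\|_F$. The Schulz iteration $X_{k+1}=X_k(I+F_k)$, denoted by \HP, satisfies $F_{k+1}=F_k^2$ \cite{Sch}. If $\|F_0\|_2$ is bounded by a constant less than $1$, it reaches $\|F_k\|_F\le1/n$ in $O(\log\log n)$ steps.

Other fixed polynomials give the generalized Schulz methods of \cite{MP}. Step-dependent coefficients give an acceleration when bounds for the spectrum are available \cite{PS}. A natural way to avoid such bounds is to put
\begin{equation}\label{it}
X_{k+1}=X_kP_k(Y_k)
\end{equation}
and to choose $P_k$ by minimizing $\|F_{k+1}\|_F$. We consider the following methods of this kind.
\begin{itemize}
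\item \OPM\ minimizes over the polynomials $1+\beta(1-x)$. It was studied by Kostadinov, Krsti\'c, Rajkovi\'c and Petkovi\'c \cite{OPM}. Its step is the self-preconditioned global minimal residual step of Chow and Saad \cite{CS}, without dropping. For this method we put $d=2$.
\item \SSHP$d$, for $d\ge2$, minimizes over all polynomials of degree at most $d-1$. The case $d=2$ is the method \SSt\ of \cite{SSHP}.
\item \SSt$(\delta)$ is the version of \SSt\ implemented in \cite{SSHP}, where $\delta=10^{-10}$. It takes a step of \HP\ whenever
\begin{equation}\label{test}
\sin^2\angle(Y_k,\,2Y_k-Y_k^2)<\delta
\end{equation}
in the Frobenius inner product, and a step of \SSt\ otherwise.
\end{itemize}

Each of them satisfies $\|F_{k+1}\|_F\le\|F_k^2\|_F$. Thus a single step is never worse than a step of \HP, and the convergence is at least quadratic once $\|F_k\|_F<1$. The question is how long it takes to get there.

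The paper \cite{SSHP} gives convergence criteria in terms of the computed coefficients, and reports savings over the classical methods in most of its tests. Under a condition on the coefficients, it also shows that suitable small perturbations repair a non-convergent run, and it suggests that rounding errors may have this effect. Its authors conjecture almost global convergence for symmetric $F_0$, and ask about methods with more coefficients and their efficiency. They obtain no bound on the number of iterations.

Adaptive coefficients also appear in \cite{CT,TC,PRISM}. Closest to our question is PRISM \cite{PRISM}. Its authors observe that outlying eigenvalues may harm an unconstrained least squares fit. They therefore confine the fitted coefficient to an interval, and prove that their cubic sign iteration then retains the classical rate. We know of no earlier polynomial lower bound for the unconstrained methods that is stable under perturbations.

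We prove such a bound in Theorem \ref{main}. For each method above (with fixed $d$, and fixed $\delta\le0.03$), each $\eps>0$ and all large $n$, there is a matrix with $\|I-AA^T\|_2\le7/9$ for which the run from $X_0=A^T$ satisfies
\begin{equation}\label{kappa}
\|F_k\|_2>1\quad\text{for }1\le k\le n^{\varkappa-\eps},\qquad
\varkappa=\begin{cases}1/3,&d=2,\\ 1/7,&d\ge3.\end{cases}
\end{equation}
The same holds under all perturbations of size $n^{-C}$ of the data and of the iterates. This stability is essential. A delay produced by starting extremely close to an unstable stationary point would disappear under rounding, whereas ours comes from a mechanism that corrects its own errors.

Section \ref{model} builds this mechanism for a scalar model of the outlying eigenvalues. Section \ref{matrix} embeds it in a well-conditioned matrix. The lower bound is proved in Section \ref{conv}, and Section \ref{concl} lists what remains open.

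All asymptotic notation refers to $n\to\infty$, uniformly in the iteration index. Constants may depend on $d$, and the terms $o(1)$ also on $\eps$ and $\delta$. We write $u\sim v$ if $u/v\to1$, and $u\asymp v$ if $u/v$ lies between positive constants. We write $u\lesssim v$ if $|u|\le n^{o(1)}v$, and $u\simeq v$ if $u\lesssim v\lesssim u$. Define the integer $m$ and the number $R$ by
$$4^m\le\sqrt{\log n}<4^{m+1},\qquad R=2^{4^m/12}.$$
The symbol $\tO$ hides a fixed power of $\log n$. Then $C^m=\tO(1)$ for every constant $C$, and
$$\log n=R^{o(1)},\qquad R^{O(\log\log n)}=n^{o(1)},\qquad m\asymp\log\log n .$$

\section{Construction of the model iteration}\label{model}

We begin with the motivation. A step of \OPM\ sends an eigenvalue $x$ of a symmetric $Y_k$ to $x'=x+\beta x(1-x)$, where $\sum x(1-x)(1-x')=0$. Suppose that most eigenvalues hardly move and contribute a constant $M^3$ to this sum, while a few have the large values $-Mz_i$. With $b=M\beta$, the leading terms give the case $g_k=1$ of the system
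\begin{equation}\label{mod}
z_{i,k+1}=z_{i,k}+b_kz_{i,k}^2,\qquad \sum_iw_iz_{i,k}^2z_{i,k+1}=g_k ,
\end{equation}
where the $w_i$ are positive weights. The second equation means that
$$b_k=\Big(g_k-\sum_iw_iz_{i,k}^3\Big)\Big/\sum_iw_iz_{i,k}^4 .$$
As long as $b_k\lesssim1$, the method takes steps of size only about $1/M$.

A single point of weight one obeys $z'=z^{-2}$, so its oscillation grows without bound. We shall stop this growth by the timely arrival of a second point, whose oscillation is stopped by a third one, and so on. To keep the arrivals on schedule, each point is given a light companion.

Put $p=2m+3$, $t=(2+1/R)^{1/12}$ and $t_j=t^{(-2)^j}$. Then $t_{2m}\sim R$, $t_{2m+1}\sim R^{-2}$ and $t_{2m+2}\sim R^4$. Let $1/\omega$ be an integer nearest to $24R/(2\cdot4^m+R^{-1/2})$, so that
\begin{equation}\label{omega}
24R\omega=2\cdot4^m+R^{-1/2}+\tO(R^{-1}).
\end{equation}
A \emph{pair} consists of a main point $z$ of weight $1-\omega$ and a companion $\tilde z$ of weight $\omega$. We also use the coordinates $c,\eta$ given by
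$$z=c(1-\omega\eta),\qquad \tilde z=c\big(1+(1-\omega)\eta\big).$$

\begin{lem}\label{pair}
Consider the steps $j=0,\dots,2m+1$ of \eqref{mod} for one pair. There is a nonzero $\eta_0^*=\tO(R^{-3})$ with the following properties, where stars refer to the run with $c_0=t$, $\eta_0=\eta_0^*$ and all $g_j=1$.
\begin{itemize}
\item[\textbf{(a)}] We have $-1\le b_j^*\le-1/(2R)$ for even $j$, $\,2/5\le b_j^*\le2R^2$ for odd $j<2m$, and $B:=b_{2m+1}^*\sim R^8$.
\item[\textbf{(b)}] Suppose that $\sigma=\log(c_0/t)$ and $\log(\eta_0/\eta_0^*)$ are $\tO(R^{-29/4})$, and that $g_j=1+O(R^{-8})$. Then $z_j\sim\tilde z_j\sim t_j$ and $b_j-b_j^*=\tO(R^{-17/4})$ for $j\le2m$. Moreover,
\begin{equation}\label{feedback}
b_{2m+1}-B=-4R^{-1/2}B\sigma+\tO(1),
\end{equation}
$$z_{2m+1}\sim R^{-2},\quad z_{2m+2}=z_{2m+2}^*\big(1+O(R^{-7})\big)\sim R^4,\quad
\tilde z_{2m+1}\sim-\frac1{2B},\quad \tilde z_{2m+2}\sim-\frac1{4B}.$$
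\end{itemize}
\end{lem}

\begin{proof}
The weighted power sums of the pair are $c^q(1+O(\eta^2))$, and one step multiplies $\tilde z-z$ by $1+b(z+\tilde z)$. Put $\chi=1+|c|^3$. For complex $g$ near $1$ and small $|\eta|^2\chi$, one step therefore gives
\begin{equation}\label{onestep}
\begin{gathered}
b=c^{-4}\big(g-c^3+O(\eta^2\chi)\big),\qquad c'=gc^{-2}\big(1+O(\eta^2\chi)\big),\\
\eta'=\eta\big(2-c^3/g+O(\eta\chi)\big)\big(1+O(\eta^2\chi)\big).
\end{gathered}
\end{equation}
Take $c_0=te^\sigma$ and $\eta_0=-e^\tau\prod_{j=0}^{2m}(2-t_j^3)^{-1}$, with parameters in the polydisc
$$|\tau|\le1,\qquad |\sigma|\le\frac1{100R},\qquad |g_j-1|\le\frac1{100R}.$$
Let $\bar c_j,\bar\eta_j$ be obtained by dropping the error terms in \eqref{onestep}, and let $\mu_j=2-\bar c_j^{\,3}/g_j$. We have $\bar c_j=t_j(1+\tO(R^{-1}))$. For $j\ne2$ this gives $\mu_j=(2-t_j^3)(1+\tO(R^{-1}))$ and $|\mu_j|\asymp1+t_j^3$. The remaining factor is small:
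\begin{equation}\label{mu2}
\mu_2=2-(2+1/R)e^{12\sigma}g_0^{-6}g_1^3g_2^{-1},\qquad |\mu_2+1/R|\le1/(2R).
\end{equation}
Since $\prod_{i\le m}t_{2i}^3\asymp R^4$ and $\prod_{i<m}t_{2i}^3\asymp R$, it follows that $\bar\eta_j=\tO(R^{-3})$ for all $j\le2m$.

We now restore the error terms, by induction on $j\le2m$, noting that $\chi=O(R^3)$. Each step doubles the error in $\log c_j$ and adds $\tO(R^{-3})$ to it. This error and the term $O(\eta\chi)$ change $\mu_j$ by a relative amount $\tO(R^{-3})$ for $j\neq2$, and $\tO(R^{-2})$ for $j=2$. Hence
$$c_j=\bar c_j\big(1+\tO(R^{-3})\big),\qquad \eta_j=\bar\eta_j\big(1+\tO(R^{-2})\big),\qquad j\le2m+1 .$$
In particular, $b_j\sim t_j^{-4}-t_j^{-1}$ for $j\le2m$, which gives the bounds in \textbf{(a)} for these $j$. Also
\begin{equation}\label{logs}
\begin{aligned}
\log c_{2m+1}&=\log t_{2m+1}-2\cdot4^m\sigma+\sum_{j\le2m}(-2)^{2m-j}\log g_j+\tO(R^{-3}),\\
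\log(-\eta_{2m+1})&=\tau+\log(-R\mu_2)+\tO(R^{-1}).
\end{aligned}
\end{equation}
For $\sigma=0$ and $g_j=1$, the intermediate value theorem gives a real $\tau=o(1)$ with $\tilde z_{2m+1}=-R^{-8}/2$. This defines $\eta_0^*$, and then $\eta^*_{2m+1}=-1+\tO(R^{-1})$.

The error terms in \eqref{logs} and the coefficients $b_j=O(R^2)$, $j\le2m$, are holomorphic on the polydisc. By Cauchy's estimate, their first derivatives on the polydisc of half the size exceed these bounds by a factor $O(R)$ at most. Under the assumptions of \textbf{(b)} we get $b_j-b_j^*=\tO(R^{-17/4})$ and, using \eqref{mu2},
$$\log\frac{c_{2m+1}}{c^*_{2m+1}}=-2\cdot4^m\sigma+\tO(R^{-8}),\qquad
\log\frac{\eta_{2m+1}}{\eta^*_{2m+1}}=24R\sigma+O(R^{-7}).$$
Thus $\tilde z_{2m+1}=-R^{-8}/2+\tO(R^{-33/4})$. For the main point the two variations almost cancel, by \eqref{omega}:
$$\log\frac{z_{2m+1}}{z^*_{2m+1}}=(24R\omega-2\cdot4^m)\sigma+\tO(R^{-8})=R^{-1/2}\sigma+\tO(R^{-8}).$$
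Finally,
$$b_{2m+1}=\frac{1-(1-\omega)z_{2m+1}^3+O(R^{-8})}{(1-\omega)z_{2m+1}^4}.$$
Since $z_{2m+1}\sim R^{-2}$, this gives $B\sim R^8$ and \eqref{feedback}. One more application of $z\mapsto z+bz^2$ gives the values at time $2m+2$.
\end{proof}

Put $b^*_{2m+2}=-1/z^*_{2m+2}\sim-R^{-4}$, and extend $(b_k^*)$ with period $p$. The steps $ip,\dots,ip+p-1$ form \emph{period} $i$. Step $k$ is \emph{long} if $k\equiv2m+1\pmod p$, and \emph{short} otherwise.

\begin{dfn}
Let $e_k=\sum_{j<k}(b_j-b_j^*)$. A finite sequence $(b_k)$ is admissible if $|e_k|\le R^{3/4}$ whenever $p$ divides $k$, and
$$|b_k-b_k^*|\le\begin{cases}R^{-4},&k\bmod p\le2m,\\ R^{1/2},&k\bmod p=2m+1,\\ R^{-8},&k\bmod p=2m+2.\end{cases}$$
\end{dfn}

For such a sequence, $|e_k|\le2R^{3/4}$ and $b_k=b_k^*(1+O(R^{-3}))$ for all $k$. Every estimate below that concerns time $k$ uses only the steps before $k$, so it also applies to initial segments.

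Fix an integer $N$ with $2\le N\le n$. An \emph{incoming orbit} with arrival time $ip$, $0\le i\le N$, is a sequence $\zeta_0,\dots,\zeta_{ip}$ such that $0<\zeta_{ip}\le2$, $1/\zeta_{ip}=O(B)$, and $\zeta_k$ is the smallest positive root of $\zeta+b_k^*\zeta^2=\zeta_{k+1}$. As is usual near a parabolic fixed point \cite[\S10]{Mil}, we use the coordinate $y=1/z$. In it a step reads
\begin{equation}\label{y}
y'=\frac{y^2}{y+b}=y-b+\frac{b^2}{y+b},\qquad\text{and hence}\qquad |y|\le|y'|+|b| .
\end{equation}

\begin{lem}\label{incoming}
An incoming orbit exists for every permitted final value. Let $(b_k)$ be admissible, $z_0=\zeta_0(1+O(1/(NB)))$ and $z_{k+1}=z_k+b_kz_k^2$. Then the following holds for $k\le ip$.
\begin{itemize}
\item[\textbf{(a)}] We have $z_k=\zeta_k(1+\tO(R^{-29/4}))$ and $1/\zeta_k=O(NB)$. If $l\ge1$ of the steps $k,\dots,ip-1$ are long, then $B\zeta_k=O(R^{2^{3-l}})$, and $B\zeta_k=O(1/(l-2m))$ for $l>2m$.
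\item[\textbf{(b)}] We have $\log(z_{ip}/\zeta_{ip})=\Theta B^{-1}\big(e_{ip}+o(R^{3/4})\big)$, where $\Theta>0$ and $\Theta+\Theta^{-1}=\tO(1)$.
\end{itemize}
\end{lem}

\begin{proof}
Let $U_l$ be the value of $B\zeta_k$ just before the $l$-th long step, counted from the end. The last step changes $\zeta$ by a factor $1+O(R^{-4})$, so $U_1\le2R^4$. While $\zeta=O(R^{-4})$, every short step can be inverted and changes $1/\zeta$ by $O(R^2)$. A long step can always be inverted. Therefore
$$\frac1{U_{l+1}(1+U_{l+1})}=\frac1{U_{l+1}}-\frac1{1+U_{l+1}}=\frac1{U_l}+\tO(R^{-6}).$$
This gives $U_{l+1}^2\le2U_l$, so $U_l\le2R^{2^{3-l}}$. In particular $U_l\le4$ for $l\ge2m$, and from then on $1/U_l$ grows by at least $1/6$ with each $l$. By \eqref{y} we also have $1/U_l=O(l)$. This proves the claims about $\zeta_k$.

Let $v_k=\log(z_k/\zeta_k)$ and $k_1=\max(0,i-3m)p$. The numbers $u_k=|b_k^*|\zeta_k$ satisfy
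$$\sum_{k<k_1}u_k^2=O(1/m),\qquad \sum_{k<k_1}u_k=O(\log n).$$
The derivatives of $b^2/(y+b)$ in $y$ and in $b$ are $O(u_k^2)$ and $O(u_k)$. So, for $k\le k_1$ and as long as $|1/z_k-1/\zeta_k|\le3R^{3/4}$, summation of \eqref{y} gives
$$\Big|\frac1{z_k}-\frac1{\zeta_k}+e_k\Big|\le O(1)+O(R^{3/4}/m)+O(R^{1/2}\log n)=o(R^{3/4}).$$
By induction this holds for all $k\le k_1$. Since $e_{ip}-e_{k_1}=O(mR^{1/2})$, we obtain
$$v_{k_1}=\Theta_1B^{-1}\big(e_{ip}+o(R^{3/4})\big),\qquad \Theta_1\asymp1/m .$$
For $k_1=0$ the same formula follows from $v_0=O(1/B)$ and $e_{ip}=O(mR^{1/2})$.

In each remaining step, replacing $b_k^*$ by $b_k$ changes $\log(1+bz_k)$ by $O(R^{-15/2})$. The mean value theorem then gives $v_{k+1}=\theta_kv_k+O(R^{-15/2})$. Here $1\le\theta_k\le2$ for the at most $3m$ long steps, and $\theta_k=1+O(R^{-2})$ for the short ones. All products of consecutive $\theta_k$ lie between $1/2$ and $2\cdot8^m$. This proves \textbf{(b)} and the rest of \textbf{(a)}.
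\end{proof}

Now take $N+1$ pairs, numbered $0,\dots,N$. The \emph{prescribed initial values} of pair $i$ are the starting points of the two incoming orbits that arrive at time $ip$ at the position $c=t$, $\eta=\eta_0^*$.

\begin{thm}\label{wave}
Suppose that the initial values of $z$ and $\tilde z-z$ in each pair agree with the prescribed ones up to a relative error $O(1/(NB))$, and that $|g_k-1|\le R^{-8}$. Then the sequence $b_0,\dots,b_{Np-1}$ determined by \eqref{mod} is admissible. In period $i<N$, pair $i$ satisfies the conclusions of Lemma \ref{pair}\textbf{(b)}. In period $i+l$, $l\ge1$, both of its points lie in $[-2/((l+5)B),0)$.
\end{thm}

\begin{proof}
We use induction on the steps, and consider period $i$.

\emph{Arrival.} The relative difference $\rho=\tilde z/z-1$ of pair $i$ obeys
$$\rho_{k+1}=\rho_k\Big(1+\frac{b_k\tilde z_k}{1+b_kz_k}\Big).$$
By Lemma \ref{incoming}\textbf{(a)}, for $k<ip$ the logarithm of this factor differs from its value on the incoming orbits by
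$$\tO(R^{-29/4})\min(1,|b_k|z_k)+O\big(|b_k-b_k^*|z_k/(1+b_kz_k)\big).$$
These terms sum to $\tO(R^{-29/4})$. Since $c=z(1+\omega\rho)$ and $\eta=\rho/(1+\omega\rho)$, the pair starts period $i$ as required in Lemma \ref{pair}\textbf{(b)}. Lemma \ref{incoming}\textbf{(b)} gives
\begin{equation}\label{sigma}
\sigma=\Theta B^{-1}\big(e_{ip}+o(R^{3/4})\big).
\end{equation}

\emph{Steps $0,\dots,2m+1$ of the period.} Every later pair still has a long step ahead. By Lemma \ref{incoming}\textbf{(a)} and the induction hypothesis, the pairs other than $i$ have
$$\sum w|z|^3=O(R^{-12}),\qquad \sum wz^4=O(R^{-16}).$$
The main point of pair $i$ is at least $R^{-2}/2$, so the formula for $b_k$ gives $b_k=O(R^8)$. Hence the other pairs contribute $O(R^{-8})$ to $\sum wz^2z'$. Thus pair $i$ moves as an isolated pair with right-hand sides $1+O(R^{-8})$. Lemma \ref{pair} applies step by step, and its bounds $\tO(R^{-17/4})$ and $\tO(R^{1/4})$ for $|b_k-b_k^*|$ are within the admissible limits.

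\emph{The last step.} Here the main point is $z\sim R^4$, so $b_k=O(R^{-4})$. Both points of pair $i+1$ are $t+o(1)$, and all the remaining points contribute $o(1)$. The second equation of \eqref{mod} becomes
$$(1-\omega)z^2z'=1-2^{1/4}+o(1).$$
So $z'\sim-(2^{1/4}-1)/B$ is negative, and $b_k=-1/z+z'/z^2=b_k^*+O(R^{-11})$.

\emph{Correction of the timing.} By \eqref{feedback} and \eqref{sigma},
$$e_{(i+1)p}=e_{ip}-4R^{-1/2}B\sigma+\tO(1)=(1-4R^{-1/2}\Theta)\,e_{ip}+4R^{-1/2}\Theta\cdot o(R^{3/4}).$$
This is a convex combination, so $|e_{(i+1)p}|\le R^{3/4}$.

\emph{Departure.} Both points of pair $i$ end the period with $-1/z\ge3.9B$. By \eqref{y}, each later step increases $-1/z$ by at least $b_k$. In a period, the long coefficient is $(1+o(1))B$ and the short ones have total modulus $o(B)$. This gives the last assertion.
\end{proof}

We record some consequences of these estimates. At all times, and for every point,
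\begin{equation}\label{cons}
\begin{gathered}
\sum_iw_i|z_{i,k}|\le R^{O(1)},\qquad \sum_iw_iz_{i,k}^4\ge R^{-9},\\
|1+b_kz_{i,k}|\ge R^{-13},\qquad \sum_k\log(1+|b_kz_{i,k}|)=O(\log n).
\end{gathered}
\end{equation}

For $d\ge3$ the method has $d-2$ further coefficients. We shall make it spend them on $d-2$ very large eigenvalues, called \emph{decoys}, which must be supplied afresh at every step. The next lemma delivers a decoy at any given time.

\begin{lem}\label{decoy}
Let $R^9\le Z\le n$ and $0\le k<Np$. There is $\zeta_0\in(0,Z]$ with $1/\zeta_0=O(NB)$ that has the following property. For every admissible sequence and every $z_0=\zeta_0(1+O(1/(NB)))$, the orbit $z_{l+1}=z_l+b_lz_l^2$ satisfies
$$|z_k|\sim Z,\qquad |z_{k-j}|\le7R^4Z^{2^{-j}}\quad(0\le j\le k).$$
Apart from its last $O(m)$ steps, it follows an incoming orbit as in Lemma \ref{incoming}. In those last steps, $|1+b_lz_l|\ge1/13$.
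\end{lem}

\begin{proof}
For $k=0$ take $\zeta_0=Z$. Otherwise put $\zeta_k=Z\operatorname{sign}b^*_{k-1}$ and go backwards, maintaining for $l\ge1$ the condition
$$\big(\zeta_l>0\ \text{ and }\ b^*_{l-1}\zeta_l\ge-\tfrac15\big)\qquad\text{or}\qquad\big(\zeta_l<0\ \text{ and }\ b^*_{l-1}\zeta_l\ge\tfrac1{10}\big).$$
If $\zeta_{l+1}$ satisfies it, then $\zeta+b_l^*\zeta^2=\zeta_{l+1}$ has a smallest positive root $\zeta$, and
$$|1+b_l^*\zeta|\ge(\sqrt{1.4}-1)/2>2/25 .$$
Take $\zeta_l=\zeta$ if $l=0$ or $b^*_{l-1}\zeta\ge-1/5$. Otherwise $b^*_{l-1}<0$ and $\zeta>1/5$, and we take the other root $\zeta_l=-\zeta-1/b_l^*$. If $b_l^*>0$, then $\zeta_l<-\zeta$ and $|1+b_l^*\zeta_l|=b_l^*\zeta\ge2/25$. If $b_l^*<0$, then $p$ divides $l$, so $\zeta>R^4/6$, $\zeta_l\sim-\zeta$ and $1+b_l^*\zeta_l>1$. In both cases the condition is preserved.

Both roots have modulus at most $1/|b_l^*|+|\zeta_{l+1}/b_l^*|^{1/2}$, and $|b_l^*|\ge R^{-4}/2$. Hence $|\zeta_{k-j}|\le6R^4Z^{2^{-j}}$, which is at most $12R^4$ after $O(m)$ backward steps. At the next long step met after that, the smallest positive root is at most $4R^{-2}$. The rule selects it, and it keeps selecting the smallest positive root back to the start of that period, where the value is at most $5R^{-2}$. The reciprocal of this value is $O(B)$ by \eqref{y}, because only $O(1)$ periods have been crossed. The earlier part is then an incoming orbit. If time $0$ is reached sooner, there is no earlier part.

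At the start of the last $O(m)$ steps, the relative error of $z_l$ is $\tO(R^{-29/4})$. Each of these steps multiplies it by $O(1)$ and adds $O(R^{-3})$, since $|1+b_l^*\zeta_l|\ge2/25$. So it remains $\tO(R^{-3})$.
\end{proof}

\section{Construction of the matrix}\label{matrix}

Fix one of the methods, with $0<\delta\le0.03$ in the case of \SSt$(\delta)$, and fix $0<\eps<1/100$. If $Y_k=\diag(x)$, then \eqref{it} applies the polynomial $f(x)=xP_k(x)$ to each entry. We call $f$ the polynomial \emph{selected} at $x$. In a least squares step, $f(x)$ is the orthogonal projection of the vector $1$ onto the span of $x,\dots,x^d$, with powers taken entrywise. For \OPM, $f(x)-x$ is the projection of $1-x$ onto $x(1-x)$.

Let $\mathcal P$ be the space of polynomials of degree at most $d$ that vanish at $0$, with the Euclidean norm of the coefficients. With $\varkappa$ from \eqref{kappa}, put
$$N=\lceil n^{\varkappa-\eps}\rceil,\qquad K=\lceil\log^2n\rceil,\qquad Z=n^{2/7-\eps/2},\qquad
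W=\begin{cases}1/\omega,&d=2,\\ \lceil n^{4/7}\rceil/\omega,&d\ge3.\end{cases}$$
The spectrum will consist of $(N+1)W+(d-2)Np$ \emph{outliers}, and of the \emph{bulk}, which holds all the other eigenvalues. During the first few steps the bulk alone determines the coefficients, and it drives the outliers to the positions required in Section \ref{model}.

For even $j$, let $\pi_j(x)=\prod(1-x/\theta)$, the product being over $j$ equally spaced points $\theta$ from $1/2$ to $1$. By symmetry $\pi_j(3/2)=1$, and hence $\pi_j(16/9)>3/2$ and $\pi_j(2)\ge3$. Define
$$1-\varphi_0(x)=\begin{cases}\pi_d(x),&d\text{ even},\\ \pi_{d-1}(9x/4)(1-9x/16),&d\text{ odd},\end{cases}
\qquad 1-\varphi_1(x)=(1-x)\prod_{j=1}^{d-1}\Big(1-\frac{Kx}{j}\Big).$$
The polynomial $1-\varphi_0$ has $d$ simple roots in $[2/9,16/9]$ and attains the value $3/2$ there. So $\varphi_0$ maps some interval $J\subset[2/9,16/9]$ onto $[-1/4,1]$ with nonvanishing derivative. The polynomial $\varphi_1$ maps $[0,1/K]$ bijectively onto $[0,1]$. Using these two inverse branches, we form the bulk from three groups:
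\begin{itemize}
\item[(B0)] the roots of $1-\varphi_0$, which share all the remaining multiplicity as equally as possible;
\item[(B1)] the points $\varphi_0^{-1}(j/K)$, $1\le j\le d-1$, each with multiplicity $\lceil n/R^2\rceil$;
\item[(B2)] the points $\varphi_0^{-1}\varphi_1^{-1}(1-j/(10K))$, $0\le j\le K$, each with multiplicity $\lceil n/R^3\rceil$.
\end{itemize}

\begin{lem}\label{bulk}
Let $\hat x_{k+1}=\hat f_k(\hat x_k)$ be the run of the method on the bulk alone. Let $k_0$ be the first index with $\hat f_{k_0-1}\circ\dots\circ\hat f_1(-1/5)\le-n$. Then $k_0=O(\log\log n)$, and the following holds.
\begin{itemize}
\item[\textbf{(a)}] We have $\|\hat f_0-\varphi_0\|=o(1)$. For $1\le k<k_0$, the coefficients of $v,\dots,v^d$ in $-\hat f_k(-v)$ lie between a positive constant and $\tO(1)$.
\item[\textbf{(b)}] For $k\le k_0$ the entries of $\hat x_k$ lie in $(0,2)$, and $\sum_iq(\hat x_{i,k})^2\ge\nu_kn\|q\|^2$ for all $q\in\mathcal P$. Here $0<\nu_k\le1$ and $\prod_{k\le k_0}\nu_k^{-1}=n^{o(1)}$.
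\end{itemize}
\end{lem}

\begin{proof}
At step $0$, group (B0) makes the least eigenvalue of the Gram matrix of order $n$. The residual $1-\varphi_0$ vanishes at all but $O(n/R^2)$ entries. So the normal equations give $\|\hat f_0-\varphi_0\|=O(R^{-2})$.

Consider first \OPM\ and \SSHP$d$. At step $1$, the squared residual norm of $\varphi_1$ is $\tO(n/R^3)$, and that of $\hat f_1$ is no larger. Hence both polynomials equal $1+\tO(R^{-1/2})$ on the groups (B0) and (B1). These groups supply $d$ nodes at distance at least $1/(2K)$ from each other and from $0$. Interpolation gives $\|\hat f_1-\varphi_1\|=\tO(R^{-1/2})$, and shows that we may take $\nu_0=\nu_1=R^{-3}$. The entries of $\hat x_1$ are positive, since the values of $\varphi_0$ on the bulk are at least a constant times $1/K$. At time $2$ the bulk lies in $[8/9,10/9]$, and it contains the points $1-j/(10K)+o(1/K)$.

Suppose that $k\ge2$, that $d^k\le K$, and that the bulk lies in $[8/9,10/9]$ at time $k$. Let $\Phi=\hat f_{k-1}\circ\dots\circ\hat f_2$ and $\ell=d^{k-1}$. For $q\in\mathcal P$, the polynomial $q\circ\Phi$ has degree at most $\ell$. Choose $\ell+1$ of the points above with spacing at least $1/(40\ell)$. Lagrange interpolation bounds $|q\circ\Phi|$ on $[0,1]$ by $e^{O(\ell)}$ times its maximum over these points. Since $\Phi([0,1])\supset[0,8/9]$, we may take $\nu_k=R^{-3}e^{-O(d^k)}$.

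In particular, there are at least $d$ distinct entries. For \SSHP$d$, the polynomial $1-\hat f_k$ is orthogonal to all polynomials of degree less than $d$ with respect to the positive weights $\hat x_{i,k}$. It therefore has $d$ roots in the convex hull of the entries \cite[Theorem 3.3.1]{Sze}. For \OPM, its roots are $1$ and $\sum x^2(1-x)^2/\sum x(1-x)^2$. In either case
\begin{equation}\label{roots}
1-\hat f_k(x)=\prod_{j=1}^d(1-x/\theta_j),\qquad \theta_j\in[8/9,10/9].
\end{equation}
Thus $|1-\hat f_k|\le4^{-d}$ on $[8/9,10/9]$, which continues the induction and gives \textbf{(a)}. Also $-\hat f_k(-v)\ge(0.9v)^d$ for $v>0$, and $-\hat f_1(-1/5)\ge K/6$. So the orbit of $-1/5$ has modulus at least $(K/8)^{d^{k-2}}$ at time $k$. Hence $d^{k_0}=O(\log n/\log K)=o(\log n)$, and \textbf{(b)} follows.

For \SSt$(\delta)$, the left side of \eqref{test} is $4/125+o(1)>\delta$ at step $0$, so this is a least squares step. Afterwards all entries lie in $(0,2)$, and all but $o(n)$ of them are $1+o(1)$. The left side of \eqref{test} is then $o(1)$, so $\hat f_k=2x-x^2$ for $k\ge1$. Consequently $2^{k_0}=O(\log n)$, and group (B1) stays in $[1/(2K),o(1)]$ up to time $k_0$. We may take $\nu_k=R^{-3}$.
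\end{proof}

For \SSt$(\delta)$ put $s=\sum\hat x_{i,k_0}/\sum\hat x_{i,k_0}^2=1+o(1)$, and for the other methods put $s=1$. Let $\bar x=s\hat x_{k_0}$. For every method except \OPM,
\begin{equation}\label{sphere}
\sum_i\bar x_i(1-\bar x_i)=0,
\end{equation}
by the choice of $s$ or by the normal equations. Lemma \ref{bulk}\textbf{(b)} with $q=x(1-x)$ shows that
$$G:=\sum_i\bar x_i(1-\bar x_i)^2\simeq n,\qquad M:=(G/W)^{1/3}\simeq n^{\varkappa},\qquad N/M\simeq n^{-\eps}.$$

We prescribe the outliers at time $k_0$ to be the numbers $-M\zeta/s$, where $\zeta$ runs through:
\begin{itemize}
\item the prescribed initial values of the $N+1$ pairs, with multiplicities $(1-\omega)W$ and $\omega W$;
\item the values $\zeta_0$ of Lemma \ref{decoy}, once for each target time $k<Np$ and each of the $d-2$ target sizes $Z,2Z,\dots,(d-2)Z$.
\end{itemize}
These numbers lie in $(-n,-1]$. By Lemma \ref{bulk}\textbf{(a)}, they can be pulled back along the negative axis through $\hat f_{k_0-1},\dots,\hat f_1$ into $(-1/5,0)$, and then through $\hat f_0$ into $J$. This prescribes the outliers at all times $0,\dots,k_0$.

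Let $x_0\in\R^n$ consist of the bulk and the outliers at time $0$, and define
$$A_*=\diag(x_0)^{1/2}.$$
All entries of $x_0$ lie in $[2/9,16/9]$. So $\|I-A_*^2\|_2\le7/9$, and the condition number of $A_*$ is at most $\sqrt8$.

\section{Convergence analysis}\label{conv}

We first treat diagonal matrices, allowing small errors in the coefficients. General perturbations will be reduced to this case.

\begin{dfn}
An approximate orbit is a finite sequence $x_{k+1}=f_k(x_k)$, starting at $x_0$, in which $f_k\in\mathcal P$ is within $n^{-10d}$ of the polynomial selected at $x_k$. For \OPM\ we also require $f_k(1)=1$.
\end{dfn}

\begin{lem}\label{start}
In an approximate orbit, the bulk entries at times $k\le k_0$ differ from those of $\hat x_k$ by $\lesssim1/M$, and $\|f_k-\hat f_k\|\lesssim1/M$ for $k<k_0$. For $1\le k\le k_0$ the outliers are at most $-n^{-o(1)}$. They, and the differences within the pairs, agree with the prescribed values up to a relative error $\lesssim1/M$.
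\end{lem}

\begin{proof}
By Lemma \ref{bulk}\textbf{(a)}, the prescribed moduli $v_k$ of an outlier satisfy
$$(1+v_k)^d=O(1+v_{k+1}),\qquad \min(1,v_{k+1})=\tO\big(\min(1,v_k)\big).$$
Hence $v_k\ge n^{-o(1)}$ and
\begin{equation}\label{growth}
1+v_k=O\big((1+v_{k_0})^{d^{k-k_0}}\big).
\end{equation}
The sum of $1+v_{k_0}^2$ over the outliers is $\lesssim WM^2\simeq n/M$. Here we use Lemmas \ref{incoming} and \ref{decoy}, and $Z^2\le W$ for $d\ge3$. So, as long as the outliers are within a factor $2$ of their prescribed values, they contribute $\lesssim n/M$ to each power sum of order at most $2d$ at times $k<k_0$.

Let $\epsilon_k$ be the largest error in the bulk. The normal equations and Lemma \ref{bulk} give
$$\|f_k-\hat f_k\|+\epsilon_{k+1}\le\tO(1)\,\nu_k^{-1}\big(\epsilon_k+n^{o(1)}/M\big).$$
Since $\epsilon_0=0$ and $\tO(1)^{k_0}\prod\nu_k^{-1}=n^{o(1)}$, all these errors are $\lesssim1/M$. In particular, the left side of \eqref{test} changes only by $o(1)$, and the outcome of the test is unchanged.

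At step $0$, the derivative of $\hat f_0$ is bounded away from zero on $J$. So the outliers and their differences have relative error $\lesssim1/M$ at time $1$. Afterwards $-f_k(-v)$ and its divided difference are polynomials with positive coefficients, evaluated at positive arguments. Each step therefore multiplies the relative errors by $O(1)$ and adds $\lesssim1/M$. This closes the induction.
\end{proof}

Write $f[u,v]$ for the divided difference of $f$, with $f[u,u]=f'(u)$.

\begin{thm}\label{scalar}
Every approximate orbit $x_0,\dots,x_k$ with $k<k_0+Np$ has the following properties.
\begin{itemize}
\item[\textbf{(a)}] We have $\sum_i(1-x_{i,k})^2\ge n^{1-o(1)}$. If $k\ge1$, some entry of $x_k$ is at most $-n^{-o(1)}$.
\item[\textbf{(b)}] We have $|x_{i,k}|\le n$, and $\sum_iq(x_{i,k})^2\ge\|q\|^2$ for $q\in\mathcal P$. For \SSt$(\delta)$, the left side of \eqref{test} is bounded away from $\delta$.
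\item[\textbf{(c)}] For all $i,j$ we have $\prod_{l<k}\max\big(1,|f_l[x_{i,l},x_{j,l}]|\big)\le n^{O(1)}$.
\end{itemize}
\end{thm}

\begin{proof}
Up to time $k_0$, parts \textbf{(a)} and \textbf{(b)} follow from Lemmas \ref{bulk} and \ref{start}. By \eqref{growth}, the factor with index $l<k_0$ in \textbf{(c)} is $\tO(n^{(d-1)d^{l-k_0}})$. The product of these factors is $\lesssim n$.

From now on we count time from $k_0$, and we replace $x_{k_0}$ by $sx_{k_0}$. A least squares step of \SSt\ is invariant under scaling, and we check below that such a step is taken. So the replacement does not affect the later vectors.

Put $\iota=n^{-\eps/10}$ and $\Lambda_0=1$. We shall define numbers $\Lambda_k$ and $b_k$. To an outlier with initial value $x$ we attach the model orbit $z_0=-x/M$, $z_{l+1}=z_l+b_lz_l^2$. By Lemma \ref{start} and $N/M\simeq n^{-\eps}$, these initial values are as accurate as Section \ref{model} requires. At time $k$, a decoy is \emph{spent}, \emph{current} or \emph{pending} according as its target time is less than, equal to or greater than $k$. We prove the following by induction.
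\begin{itemize}
\item[(i)] The model orbits of the pairs satisfy \eqref{mod} with $|g_l-1|\le R^{-8}$ for $l<k$.
\item[(ii)] We have $|\Lambda_k-1|\le\iota$, and the bulk entries are within $\iota$ of those of $\bar x$.
\item[(iii)] Every outlier other than a spent decoy equals $-M\Lambda_kz_k$ up to a relative error $\iota$.
\item[(iv)] Every spent decoy has modulus at most $n^{4\eps/5}$.
\end{itemize}
These statements hold for $k=0$. Assume them up to time $k$. The estimates for step $k$ will use only (i)--(iv) and the previous normal equations, so they are uniform in $k$. For $d=2$ there are no decoys, and all terms that involve $Z$ are absent.

\medskip
\emph{Step 1: power sums.} Let $\sum'$ denote summation over all entries except the current decoys. Only $O(m)$ pending decoys are in their last $O(m)$ steps, and only $O(m)$ share an arrival time. So Lemmas \ref{incoming} and \ref{decoy} give $\sum_{\rm pending}|z|^j\lesssim Z^{j/2}$ for each fixed $j\ge1$. Together with \eqref{cons}, (iv) and $WM^3\simeq n$, this yields
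\begin{equation}\label{sums}
\sum_{\rm outliers}(1+x^2)\lesssim\frac nM,\qquad {\sum}'|x|^3\lesssim n,\qquad {\sum}'x^4\simeq nM,\qquad {\sum}'x^6\lesssim M^6Z^3 .
\end{equation}
Also $\sum x^2\asymp n$. For $d=2$ it follows that the left side of \eqref{test} is $1-o(1)$, with or without the factor $s$. So the step is a least squares step.

\medskip
\emph{Step 2: the polynomial.} Let $\Omega_1,\dots,\Omega_{d-2}$ be the current decoys, so that $|\Omega_j|\sim jMZ$. Put $Q(x)=\prod_j(1-x/\Omega_j)$, and use in $\mathcal P$ the basis
$$q_1=xQ,\qquad q_2=x(1-x)Q,\qquad L_j=\Big(\frac x{\Omega_j}\Big)^3\prod_{l\ne j}\frac{x-\Omega_l}{\Omega_j-\Omega_l}.$$
Let $\langle\cdot,\cdot\rangle$ be the inner product of values at the $n$ entries. Away from the current decoys, $Q=1+O(|x|/(MZ))$ and $L_j=O(|x|^3/(MZ)^3)$. Hence \eqref{sums} gives
$$\langle q_1,q_1\rangle\asymp n,\qquad \langle q_2,q_2\rangle\simeq nM,\qquad \langle q_1,q_2\rangle\lesssim n,\qquad {\sum}'L_j^2\lesssim Z^{-3}.$$
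After normalization, the Gram matrix of this basis is therefore $I+o(1)$.

Write the polynomial of the present step as $f=q_1+h$, where $h=\gamma q_1+\beta q_2+\sum_j\phi_jL_j$. For \OPM\ we have $\gamma=0$, and the normal equation for $q_1$ is omitted. The normal equations $\langle h,q\rangle=\langle1-q_1,q\rangle$ hold with error $O(1)$ for each basis polynomial $q$. Their right-hand sides satisfy
$$\langle1-q_1,q_1\rangle\lesssim\frac nM,\qquad \langle1-q_1,q_2\rangle\lesssim n,\qquad \langle1-q_1,L_j\rangle\lesssim1+\frac{nM}{(MZ)^3}\lesssim1 .$$
The first estimate uses $\sum x(1-x)\lesssim n/M$. For $k=0$ this follows from \eqref{sphere} and Lemma \ref{start}, and for $k>0$ from the previous normal equations.

It follows that $\langle h,h\rangle\lesssim n/M$, which bounds $\beta$. The equation for $L_j$ then bounds $\phi_j=h(\Omega_j)$, and the equation for $q_1$ bounds $\gamma$:
\begin{equation}\label{coef}
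\beta\lesssim1/M,\qquad \phi_j\lesssim1+(n/M)^{1/2}Z^{-3/2}\lesssim n^{3\eps/4},\qquad \gamma\lesssim1/M .
\end{equation}
Put $a=1+\gamma+\beta$, $\Lambda_{k+1}=a\Lambda_k$ and $b_k=M\Lambda_k\beta/a$. Then $b_k\lesssim1$ and
\begin{equation}\label{f}
f(x)=(ax-\beta x^2)Q(x)+\sum_j\phi_jL_j(x).
\end{equation}
Let $\hat z=-x/(M\Lambda_k)$ and $\hat z'=-f(x)/(M\Lambda_{k+1})$. Away from the current decoys,
\begin{equation}\label{err}
\hat z'-\hat z-b_k\hat z^2\lesssim(\hat z^2+|\hat z|^3)/Z .
\end{equation}

\medskip
\emph{Step 3: closing the induction.} The normal equation for $q_2$ reads
$${\sum}'(1-f(x))\,x(1-x)Q(x)=O(1).$$
On the bulk, $f(x)-x\lesssim1/M$, so the bulk contributes $G+O(\iota n)$. By (iii), \eqref{cons} and \eqref{err}, the pairs contribute
$$-WM^3\Big(\sum_iw_iz_{i,k}^2z_{i,k+1}+O(\iota n^{o(1)})\Big).$$
The pending and spent decoys contribute $\lesssim M^3Z^2\simeq n^{1-\eps}$. Since $WM^3=G\simeq n$, we get $g_k-1\lesssim\iota$. This proves (i), and Theorem \ref{wave} now covers step $k$.

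In one step, $\Lambda_k$ and the bulk entries change by $\lesssim1/M$. Over at most $Np$ steps the change is $\lesssim n^{-\eps}$, which proves (ii).

A current decoy is sent to $\phi_j\lesssim n^{3\eps/4}$. By (iv) and \eqref{f}, each later step multiplies it by a factor that differs from $1$ by $\lesssim n^{4\eps/5}/M$. The product of these factors is $1+o(1)$, which proves (iv).

For $d=2$, statement (iii) holds with no error, so let $d\ge3$. On an incoming orbit, and after the departure of a pair, we have $|z|\le3$ and $bz\ge-1/2$. Near such points, the map \eqref{y} has derivative of modulus at most $1$, and \eqref{err} perturbs $y$ by $\lesssim1/Z$. These stages therefore add $\lesssim N/Z$ to the error in $y$, and hence to the relative error. A point has only $O(m)$ other steps. In them $|1+bz|\ge R^{-O(1)}(1+|z|)$, by \eqref{cons}, Lemma \ref{decoy} and $|b|\ge R^{-5}$. Each such step multiplies the relative error by $R^{O(1)}$ and adds $\lesssim|z|/Z\lesssim Z^{-1/2}$. At a departure $|y|=O(B)$, so returning to the error in $y$ costs only $R^{O(1)}$. The total relative error is thus $\lesssim N/Z+Z^{-1/2}$, which proves (iii).

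\medskip
\emph{Step 4: conclusions.} The estimates of the residual and of the Gram matrix follow from (ii) and Lemma \ref{bulk}\textbf{(b)}. In period $i$, the main point of pair $i$ gives an entry below $-1$. With Step 1, this proves \textbf{(a)} and \textbf{(b)}.

We have $1/Z\le|b_k|$ and $|\phi_j|\le M$. So by \eqref{f}, the coefficient of $x^j$ in $f$ is $O((|b_k|/M)^{j-1})$ for $j\ge2$. Hence
$$|f[u,v]|\le a\,(1+|b_ku|/M)^{O(1)}(1+|b_kv|/M)^{O(1)}.$$
The product of the numbers $\max(1,a)$ over all steps is $O(1)$. For each entry, $\sum_k\log(1+|b_kx|/M)=O(\log n)$. For the pairs this is \eqref{cons}. For a decoy up to its target time, it follows from Lemmas \ref{incoming} and \ref{decoy}. For the bulk and for spent decoys, the sum is $o(1)$. This proves \textbf{(c)}.
\end{proof}

We can now state the main result. It concerns the perturbed iteration
\begin{equation}\label{pert}
X_{k+1}=X_kP_k(AX_k)+\Delta_k,
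\end{equation}
where $P_k$ is the polynomial that the method chooses for the actual iterate $X_k$. The matrices $\Delta_k$ may depend on the run, and they need not preserve any symmetry.

\begin{thm}\label{main}
Fix one of the methods \OPM, \SSHP$d$ with $d\ge2$, or \SSt$(\delta)$ with $0<\delta\le0.03$. Let $\varkappa=1/3$ if $d=2$ and $\varkappa=1/7$ if $d\ge3$. There is a constant $C=C(d)$ such that, for every $\eps>0$ and all sufficiently large $n$, there is a diagonal matrix $A_*\in\R^{n\times n}$ with $\|I-A_*A_*^T\|_2\le7/9$ and with the following property. Suppose that
$$\|A-A_*\|_F\le n^{-C},\qquad \|X_0-A_*^T\|_F\le n^{-C},\qquad \|\Delta_k\|_F\le n^{-C}\quad(k\ge0).$$
Then the residuals of \eqref{pert} satisfy
$$\|F_k\|_2>1\quad\text{and}\quad\|F_k\|_F\ge n^{1/2-\eps}\qquad\text{for all }1\le k\le n^{\varkappa-\eps}.$$
Under the same assumptions, \HP\ reaches $\|F_k\|_F\le1/n$ within $\log_2\log n+O(1)$ steps.
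\end{thm}

\begin{proof}
We may assume that $\eps<1/100$, and we take $A_*$ from Section \ref{matrix}. Let $f_k(x)=xP_k(x)$ be the polynomials of the run \eqref{pert}. Define $x_{k+1}=f_k(x_k)$ and $E_k=AX_k-\diag(x_k)$. Then $\|E_0\|_F\le3n^{-C}$ and $\|A\Delta_k\|_F\le2n^{-C}$.

Suppose that $x_0,\dots,x_k$ is an approximate orbit, with $k<k_0+Np-1$. By Theorem \ref{scalar}\textbf{(b)}, the normal equations at $\diag(x_k)$ have entries $n^{O(1)}$ and a bounded inverse. So there is $C_1=C_1(d)\ge4$ such that $\|E_k\|_F\le n^{-C_1}$ has two consequences. The test \eqref{test}, if present, has the same outcome at $AX_k$ and at $\diag(x_k)$. And $f_k$ is unique and within $n^{-10d}$ of the polynomial selected at $x_k$. In that case $x_0,\dots,x_{k+1}$ is again an approximate orbit.

Expanding the powers of $\diag(x_k)+E_k$ gives
$$(E_{k+1})_{ij}=f_k[x_{i,k},x_{j,k}]\,(E_k)_{ij}+(H_k+A\Delta_k)_{ij},\qquad \|H_k\|_F\le n^{C_2}\|E_k\|_F^2 .$$
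We choose $C_2=C_2(d)$ so large that $n^{C_2}$ also bounds the products in Theorem \ref{scalar}\textbf{(c)}. Put $C=C_1+3C_2+2$ and $\xi=n^{C_2+1-C}$. Then $\xi\le n^{-C_1}$ and $n^{C_2}\xi^2\le n^{-C}$. If $\|E_l\|_F\le\xi$ for $l\le k$, solving the recurrence entrywise gives
$$\|E_{k+1}\|_F\le3(k+2)\,n^{C_2-C}\le\xi .$$
By induction, $(x_k)$ is an approximate orbit and $\|E_k\|_F\le n^{-4}$ for all $k<k_0+Np$. This range includes all $k\le n^{\varkappa-\eps}$. Both lower bounds now follow from Theorem \ref{scalar}\textbf{(a)}.

For \HP\ we have $\|F_0\|_2\le4/5$ and $\|F_{k+1}\|_2\le\|F_k\|_2^2+2n^{-4}$. As long as $\|F_k\|_2\ge n^{-3/2}$, this gives $1.1\|F_{k+1}\|_2\le(1.1\|F_k\|_2)^2$. The last assertion follows.
\end{proof}

\begin{rem}
For \SSHP$d$, the iterate $X_1$ is the same for all starts $X_0=\alpha A^T$ with $\alpha\ne0$. So the lower bound also covers the usual choice $\alpha=2/\|A\|_F^2$. Since the slow inputs fill a ball of radius $n^{-C}$, Gaussian noise of standard deviation $n^{-C-2}$ in the entries of $A_*$ leaves the bound intact with probability tending to one. The smoothed number of iterations, in the sense of \cite{ST}, is therefore not polylogarithmic in $n$ and the inverse noise level.
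\end{rem}

\begin{rem}
The constant $7/9$ cannot be replaced by $1/9$. If $F_0$ is symmetric and $\|F_0\|_2\le1/9$, the location of the roots used for \eqref{roots} gives $\|F_{k+1}\|_2\le(\tfrac94\|F_k\|_2)^d$ in exact arithmetic.
\end{rem}

\section{Conclusion and further research}\label{concl}

Minimizing the Frobenius norm of the residual is optimal for one step, but over a whole run it can raise the iteration count from $O(\log\log n)$ to a power of $n$. This happens for well-conditioned matrices, from a start inside the classical region of convergence. Neither a larger fixed number of coefficients nor errors of size $n^{-C}$ prevent it. So in the worst case, and for large $n$, no member of the class proposed in \cite{SSHP} is competitive with \HP. A polylogarithmic guarantee requires some restriction of the minimization, of the kind used in \cite{PRISM}.

Our matrices are specially constructed, and the proof needs extremely large $n$. The theorem does not contradict the experiments of \cite{SSHP}. Nor does it decide the conjecture on almost global convergence, since it concerns finitely many steps. The following questions remain.
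\begin{itemize}
\item What are the largest exponents for which Theorem \ref{main} holds? We prove no matching upper bound, and the value $1/7$ reflects only the cost of the decoys.
\item Does a polynomial delay also occur for natural random spectra with a thin band of outliers?
\item How small can $n$ be in an example where the delay is substantial and survives double precision arithmetic?
\end{itemize}

\end{document}
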